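\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Asymptotic equivalence for intentionally corrupted functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Curves that are privatised by adding Wiener processes have a density with respect to the Wiener measure. We ask when a sample of $n$ such curves is asymptotically equivalent, in Le Cam's sense, to observing the square root of this density in Gaussian white noise. For the classes of Delaigle and Meister, whose second moments beyond the $m$th basis function decay like $\exp(-Cm^\gamma)$, we prove that the Le Cam distance tends to zero at a polynomial rate if $\gamma>\sqrt2-1$, and to its largest possible value if $\gamma<\sqrt2-1$. For Gaussian location mixtures over a ball of $\mathbb R^m$, the corresponding critical dimension is $(\log n)^{1+\sqrt2}$. When the derivatives of the curves lie in a Sobolev ball of order $\beta$, equivalence holds if and only if $\beta>1/2$, and we find the exact polynomial order of the distance. The transformation of the data is explicit: it rotates the innovations of the curves in continuous time.
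\end{abstract}

\noindent{\small\textit{Keywords:} differential privacy, infinite-dimensional Gaussian mixtures, Le Cam distance, phase transition, white noise, Wiener densities.}

\section{Introduction}\label{sec:intro}

A standard way of protecting a confidential curve is to release it only after a Gaussian process has been added; see Hall et al.~(2013) and Mirshani et al.~(2017). Delaigle and Meister~(2019) pointed out that this also gives the statistician something that raw functional data lack. If the noise is a Wiener process, the released curves have a density $f$ with respect to a known measure, and $f$ determines the law of the original curves. They estimated $f$ with squared error $n^{-\gamma+o(1)}$, where $\gamma\in(0,1)$ describes the decay of the second moments of the curves along a basis. They also proposed to use $f$ for goodness-of-fit testing and for classification.

Each such use seems to need a theory of its own. For data on an interval, the theorem of Nussbaum~(1996) removes this need. If a density is bounded away from zero and has H\"older smoothness above $1/2$, then a sample from it is asymptotically equivalent to the observation of its square root in white noise, so that all decision problems with bounded loss reduce to Gaussian ones. Brown and Zhang~(1998) showed that the value $1/2$ is sharp. Carter~(2002) and Brown et al.~(2004) gave constructive proofs, and Ray and Schmidt-Hieber~(2018) found the order of the Le Cam distance for smoothness up to $1$. Equivalence is also known for multivariate, functional linear and additive regression (Rei{\ss}, 2008; Meister, 2011; Jirak et al., 2026). We know of no such theorem for density estimation on an infinite-dimensional space. Recent work on Gaussian mixtures, such as Doss et al.~(2023), Jia et al.~(2023), Jung and Gao~(2026) and Lee and Ma~(2026), concerns estimation rates and inequalities between divergences.

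We determine when Nussbaum's approximation is valid for privatised curves. Let $\Delta_n\in[0,1]$ be the Le Cam distance between the sample and the white noise experiment, over the class of Delaigle and Meister~(2019). Our main result is that
\[
\Delta_n\to0\quad\text{if }\gamma>\sqrt2-1,\qquad\qquad \Delta_n\to1\quad\text{if }\gamma<\sqrt2-1 .
\]
This threshold cannot be read off from estimation rates. On an interval, equivalence over H\"older balls holds exactly when the density can be estimated with squared error $o(n^{-1/2})$. Here that accuracy is available for every $\gamma>0$. What matters instead is the dimension of the space in which the remaining uncertainty lies. Above the threshold, the data reveal subspaces of dimension at most $n$ that contain nearly all of it. Below the threshold it can be spread over far more than $n$ directions, and then the white noise cannot imitate the sample.

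We also treat curves of finite smoothness, which the exponential decay condition does not cover. If their derivatives lie in a Sobolev ball of order $\beta$, equivalence holds if and only if $\beta>1/2$, and then $\Delta_n=n^{-(2\beta-1)/(4\beta+2)+o(1)}$.

Section~\ref{sec:model} defines the two experiments and describes some uses of their equivalence. Section~\ref{sec:method} constructs the transformation of the data, and Section~\ref{sec:theory} states the results. All proofs are in Section~\ref{sec:proofs}.

\section{Model, data and applications}\label{sec:model}

\subsection{Model and data}

The data are the curves
\[
Y_i=X_i+\sigma W_i,\qquad i=1,\ldots,n,
\]
on $[0,1]$. The $X_i$'s are i.i.d., absolutely continuous and vanish at zero, and the $W_i$'s are standard Wiener processes, independent of each other and of the $X_i$'s. Since $\sigma>0$ is known, we divide by it and take $\sigma=1$. The parameter is the law $P$ of the derivative $x=X_1'$.

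We write $|\cdot|$ for the norm of $L_2([0,1])$ and for the Euclidean (Hilbert--Schmidt) norm of vectors, matrices and tensors. We fix an orthonormal basis $\{\varphi_j\}_{j\ge1}$ of $L_2([0,1])$ and put $x_j=\langle x,\varphi_j\rangle$. The following condition, on which the privacy guarantee rests, is in force throughout.\\[2mm]
\noindent{\bf Assumption 1}\\
$|x|\le R$ a.s., where $R>0$ is a constant.\\[2mm]
\indent Let $\mu$ be the Wiener measure and $w$ the coordinate process. We write $\|\cdot\|_p$ for the norm of $L_p(\mu)$, and $\|\cdot\|=\|\cdot\|_2$. By the Cameron--Martin formula, $Y_1$ has the $\mu$-density
\[
f_P=\int e_x\,dP(x),\qquad e_x=\exp\Big(\int_0^1x\,dw-|x|^2/2\Big).
\]
Let $\mathcal F$ be the set of all $f_P$ for which $P$ satisfies Assumption 1. We consider two alternative restrictions on $P$.\\[2mm]
\noindent{\bf Assumption 2}\\
For constants $C_1,C_2,\gamma>0$ and all $m\ge1$, $\ \sum_{i,j>m}(E\,x_ix_j)^2\le C_1\exp(-C_2m^\gamma)$.\\[2mm]
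\noindent{\bf Assumption 3}\\
For a constant $\beta>0$, $\ \sum_jj^{2\beta}x_j^2\le R^2$ a.s.\\[2mm]
\indent Let $\mathcal P_\gamma$ be the class of laws satisfying Assumptions 1 and 2. This is the class of Delaigle and Meister~(2019), except that they also take $X_1$ twice continuously differentiable. Our upper bounds pass to their subclass. So do our lower bounds if the $\varphi_j$'s are continuously differentiable, because they use only finite linear combinations of the $\varphi_j$'s.

Let $\mathcal S_\beta$ be the class of laws satisfying Assumption 3. Finally, let $\mathcal B_m$ be the class of all laws on the ball of radius $R$ in the span of $\varphi_1,\ldots,\varphi_m$. Put $\zeta_j=\int\varphi_j\,dw$. Over $\mathcal B_m$ the values of $\zeta_1,\ldots,\zeta_m$ at the observed curves are sufficient, and the model is the Gaussian location mixture model in $\mathbb R^m$.

\subsection{The white noise experiment}

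Let $\xi$ be a white noise on $L_2(\mu)$, that is, a centred Gaussian process with $E\,\xi(\phi)\xi(\phi')=\langle\phi,\phi'\rangle$. By the white noise with mean $v\in L_2(\mu)$ we understand the process $\langle\cdot,v\rangle+\xi$. We compare the experiment $\mathcal E_n$ of observing $Y_1,\ldots,Y_n$ with the experiment $\mathcal G_n$ of observing
\begin{equation}\label{eq:wn}
Z(\phi)=2\sqrt n\,\big\langle\phi,\sqrt{f_P}\big\rangle+\xi(\phi),\qquad\phi\in L_2(\mu).
\end{equation}
In any orthonormal basis of $L_2(\mu)$, this is a Gaussian sequence model. Denote the laws of the two observations by $\mathbb P_f$ and $\mathbb Q_f$, where $f=f_P$. Over a class $\mathcal P$, the deficiency and the Le Cam distance are
\begin{align*}
\delta(\mathcal E_n,\mathcal G_n)&=\inf_{\mathsf M}\sup_{P\in\mathcal P}\|\mathsf M\mathbb P_{f_P}-\mathbb Q_{f_P}\|_{\TV},\\
\Delta_n(\mathcal P)&=\max\{\delta(\mathcal E_n,\mathcal G_n),\delta(\mathcal G_n,\mathcal E_n)\},
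\end{align*}
where $\mathsf M$ ranges over Markov kernels and total variation takes values in $[0,1]$; see Le Cam and Yang~(2000).

\subsection{Applications}

For any loss with values in $[0,1]$, every procedure in one experiment has a counterpart in the other whose risk function differs by at most $\Delta_n(\mathcal P)$, up to an arbitrarily small amount. This covers the power of tests and the coverage of confidence sets. It also covers classification: each of two training samples can be replaced by its white noise version, at a total cost of $2\Delta_n(\mathcal P)$ in the probability of misclassifying a new curve.

For goodness-of-fit testing, Delaigle and Meister~(2019) left open how to calibrate a data-driven test. Our transformation gives a way around this difficulty. When it is centred at the null density $g$, it maps $\mathbb P_g$ exactly to $\mathbb Q_g$. Any statistic of the transformed data therefore has the same null distribution as in the Gaussian model, however its tuning parameters are selected from those data. For example, $\sum_{j\le d}\{Z(\phi_j)-2\sqrt n\langle\phi_j,\sqrt g\rangle\}^2$ is exactly $\chi^2_d$ for orthonormal $\phi_j$'s. Theorem~\ref{T:local} bounds the effect of the transformation on the power.

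\section{Methodology}\label{sec:method}

\subsection{Existing methods}

Nussbaum~(1996) uses the Hungarian construction, and the constructive proofs cited above couple the counts in small cells with normal variables. These tools are not suited to Wiener space, where $n$ cells are far too few to resolve $f$.

We use the time variable of the curves instead. At each instant, the increments of the $n$ curves form a Gaussian regression whose design consists of their pasts. We whiten this regression by a triangular orthonormalisation. The triangular device is due to Rei{\ss}~(2008), who used it for regression with a uniform random design. In our case the design changes with time and its law depends on the parameter. Stochastic integrals have been used to couple likelihoods of diffusions by Dalalyan and Rei{\ss}~(2006), and to prove high-dimensional central limit theorems by Eldan et al.~(2020).

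\subsection{Chaos expansion and innovations}

Let $J_k$ be the orthogonal projection of $L_2(\mu)$ on the $k$th Wiener chaos, and let $\mathcal C_k$ be the sum of the chaoses of order at most $k$. Let $I_k$ be the $k$-fold Wiener--It\^o integral divided by $\sqrt{k!}$. It is a contraction from tensors of order $k$ to $L_2(\mu)$, and an isometry on symmetric tensors. The chaos expansion of $e_x$ gives
\begin{equation}\label{eq:chaos}
J_kf_P=I_k\{M_k(P)\}/\sqrt{k!},\qquad M_k(P)=\int x^{\otimes k}\,dP(x).
\end{equation}
In particular $\|J_kf_P\|\le R^k/\sqrt{k!}$. We put
\[
L=\log n,\qquad K=\lceil5L/\log L\rceil,\qquad\bar F=\sum_{k\le K}J_kF .
\]

For $F\in L_2(\mu)$, let $F_t$ be its conditional expectation given the path up to time $t$, and let $\dot F$ be its It\^o integrand, so that $dF_t=\dot F_t\,dw(t)$. Every $g\in\mathcal F$ is positive a.s. By Girsanov's theorem, the innovation process
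\[
\tilde w(t)=w(t)-\int_0^t\dot g_s/g_s\,ds
\]
is a Wiener process under the measure $g\mu$. We write $\tilde Y=(\tilde Y_1,\ldots,\tilde Y_n)^T$ for this process evaluated at the $n$ curves.

\subsection{Transforming the data}\label{sec:transform}

The transformation depends on a centre $g\in\mathcal F$ and on subspaces $E_1,\ldots,E_N$ of $L_2(\mu)$, ordered by increasing, possibly infinite, dimension. Call $E_i$ \emph{small} if $\dim E_i\le n/N$. List bases of the spaces $\{\bar F:F\in E_i\}$, for the small $E_i$'s in order, as $F^{(1)},\ldots,F^{(D)}$. Then $D\le n$, and the list for $E_i$ ends at an index $d_i\le N\dim E_i$.

We apply the Gram--Schmidt procedure twice. Whenever a vector lies in the span of the previous outputs, it is replaced by the first member of a reserve list that does not.

First, for $F\in\mathcal C_K$ define the process
\[
(TF)_t=\big(\dot F_t\,\bar g_t-F_t\,\dot{\bar g}_t\big)/g_t^2 .
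\]
For almost every $t$, orthonormalise $(TF^{(1)})_t,\ldots,(TF^{(D)})_t$ in $L_2(g\mu)$, with reserve list $w(t/l)/g_t^2$, $l\ge1$. Call the result $\psi_{1,t},\ldots,\psi_{D,t}$. The coefficients are deterministic Borel functions of $t$, so that these processes are progressively measurable.

Second, form the $n\times D$ matrix $A_t=n^{-1/2}\{\psi_{j,t}(Y_i)\}_{i,j}$ and orthonormalise its columns, with the coordinate vectors as reserve list. Call the result $Q_t$, and put
\[
B(t)=\int_0^tQ_s^T\,d\tilde Y(s).
\]
By L\'evy's characterisation, $B$ is a $D$-dimensional Wiener process under $\mathbb P_g$.

Finally, by It\^o's isometry,
\[
\mathcal I\theta=\sqrt g\int_0^1\sum_{j\le D}\theta_j(t)\psi_{j,t}\,d\tilde w(t)
\]
defines a linear isometry from $L_2([0,1];\mathbb R^D)$ into $L_2(\mu)$, with range orthogonal to $\sqrt g$. With an independent white noise $\xi'$, we output
\begin{equation}\label{eq:output}
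Z(\phi)=2\sqrt n\langle\phi,\sqrt g\rangle+\int_0^1(\mathcal I^*\phi)^TdB+\xi'(\phi-\mathcal I\mathcal I^*\phi).
\end{equation}

\subsection{Choosing the centre and the subspaces}

We take the centre to be a pilot estimator computed from half of the data. Theorem~\ref{T:local} shows that the subspaces should be chosen so that $f-g$ has little energy in those of high dimension. For $\mathcal S_\beta$, fixed spans of Hermite polynomials suffice.

The class $\mathcal P_\gamma$ behaves like $\mathcal B_m$ with $m\approx L^{1+a}$ and $a=1/\gamma-1$. The relevant part of the $k$th chaos then has dimension about $k!^a$ and carries energy up to about $1/k!$. Using the chaoses themselves as subspaces thus leads to the condition $a<1$, that is, $\gamma>1/2$.

To go further we choose the subspaces from the data. Delaigle and Meister~(2019) use the eigenfunctions of the second moment operator of $x$. We use those of the tensor power $x^{\otimes j}$, with $j!\approx n^{1/(2+2a)}$, under the pilot law. Because $P$ is a positive measure, this operator controls all moments of higher order. The squared error of the transformation on these subspaces becomes about
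\[
n^{1-1/a}\cdot n^{-a/(2+2a)},
\]
which tends to zero exactly when $a<\sqrt2$.

\section{Theoretical properties}\label{sec:theory}

We write $u_n\lesssim v_n$ if, for every $\epsilon>0$, $u_n\le C_\epsilon n^\epsilon v_n$ for all large $n$. Thus $\lesssim$ hides a deterministic factor $n^{o(1)}$. This factor may depend on the constants of the model and on fixed Lebesgue exponents, but not on the laws, subspaces, indices or times involved. In particular, $L\lesssim1$ and $C^K\lesssim1$ for every constant $C$.

\subsection{Local properties}

The first result needs no smoothness beyond Assumption 1.

\begin{thm}\label{T:local}
Let $g\in\mathcal F$ and $N\le L^4$, and let $\mathsf M$ be the kernel defined by \eqref{eq:output}. Then $\mathsf M\mathbb P_g=\mathbb Q_g$. Moreover, there is a kernel $\mathsf M'$, depending only on $n$, $g$ and the subspaces, with the following property. If $f\in\mathcal F$ and $h=f-g=\sum_ih_i$, where $h_i\in E_i$ and $\|h_i\|\le\|h\|$, then
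\[
\|\mathsf M\mathbb P_f-\mathbb Q_f\|_{\TV}+\|\mathsf M'\mathbb Q_f-\mathbb P_f\|_{\TV}\lesssim\mathcal R(f,g),
\]
where
\[
\mathcal R(f,g)=\frac1n+\sqrt n\,\|h\|^2+\sum_{i=1}^N(n\wedge\dim E_i)^{1/2}\,\|h_i\| .
\]
\end{thm}

The next result shows that $\mathcal R$ need only be controlled for pairs that a pilot estimator cannot separate.

\begin{prop}\label{P:global}
Let $\mathcal P$ be a class of laws satisfying Assumption 1, possibly depending on $n$. Suppose that its densities have an $O(n^{-1/4})$-net $\mathcal N\subset\mathcal F$ in $L_2(\mu)$ with $\log\#\mathcal N\lesssim\sqrt n$. Let $\mathcal T$ be a set of unit vectors in $\mathcal C_K$ with $\log\#\mathcal T\lesssim1$. Then there is a sequence $\varepsilon_n\lesssim n^{-1/2}$ such that $\Delta_n(\mathcal P)\lesssim\sup\mathcal R(f_P,f_{P'})$, where the supremum is over all $P,P'\in\mathcal P$ with
\begin{equation}\label{eq:close}
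\max_{F\in\mathcal T}|\langle F,f_P-f_{P'}\rangle|\le\varepsilon_n .
\end{equation}
The subspaces may depend on $P'$, and the decomposition on $P$ and $P'$.
\end{prop}

\subsection{Asymptotic properties}

Our main theorem locates the threshold for the classes $\mathcal P_\gamma$. It holds for all values of $R$, $C_1$ and $C_2$, and hence at every fixed privacy level.

\begin{thm}\label{T:main}
(a) If $\gamma>\sqrt2-1$, then $\Delta_n(\mathcal P_\gamma)=O(n^{-c})$ for some $c=c(\gamma)>0$.\\
(b) If $\gamma<\sqrt2-1$, then $\delta(\mathcal G_n,\mathcal E_n)\to1$ over $\mathcal P_\gamma$, and so $\Delta_n(\mathcal P_\gamma)\to1$.
\end{thm}

It has the following counterpart for Gaussian mixtures in growing dimension.

\begin{thm}\label{T:ball}
(a) If $m\le(\log n)^{1+a}$ with $1\le a<\sqrt2$, then
\[
\Delta_n(\mathcal B_m)\lesssim n^{-(2-a^2)/\{4a(1+a)\}} .
\]
(b) If $m\ge(\log n)^{1+a}$ with $a>\sqrt2$, then $\delta(\mathcal G_n,\mathcal E_n)\to1$ over $\mathcal B_m$.
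\end{thm}

The failure in these theorems is not caused by slow estimation. Inequality \eqref{eq:pilot} below shows that the squared error of the pilot estimator is $o(n^{-1/2})$ on both sides of the threshold. The proof uses instead that the signs of $m$ coordinates of the sample, which occupy only $nm$ bits, carry a little information about each of far more than $nm$ coefficients of $f$. No summary of the white noise of that size does as well.

For Sobolev classes we also obtain the order of the distance.

\begin{thm}\label{T:sob}
(a) If $\beta>1/2$, then for some $c>0$ and all large $n$,
\[
c\,n^{-(2\beta-1)/(4\beta+2)}\le\Delta_n(\mathcal S_\beta)\lesssim n^{-(2\beta-1)/(4\beta+2)} .
\]
(b) If $\beta=1/2$, then $\liminf_n\Delta_n(\mathcal S_\beta)>0$. If $\beta<1/2$, then $\Delta_n(\mathcal S_\beta)\to1$.
\end{thm}

With the cosine basis, $\beta=1$ amounts to a bound on the $L_2$ norms of $X_1'$ and $X_1''$, and the distance is $n^{-1/6+o(1)}$. The exponent in (a) agrees with that of Ray and Schmidt-Hieber~(2018) for densities on an interval, without the restriction $\beta\le1$. The lower bound has a different source. It comes from the curvature of the map $x\mapsto\sqrt{e_x}$, which lets the observer of $Z$ profit from the observed information, in the spirit of Efron and Hinkley~(1978).

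We do not settle the boundary case $\gamma=\sqrt2-1$, and we do not claim that the exponent in Theorem~\ref{T:ball}(a) is optimal. Our negative results concern the experiment \eqref{eq:wn}; they do not rule out Gaussian approximations of a different form.

\section{Proofs}\label{sec:proofs}

\subsection{Side results}

Two white noises whose means differ by $v$ have Kullback--Leibler divergence $\|v\|^2/2$ and total variation distance at most $\|v\|/2$. We also use two known inequalities. The first is hypercontractivity (Janson, 1997, Theorem 5.10):
\begin{equation}\label{eq:hyper}
\|F\|_p\le(p-1)^{k/2}\|F\|,\qquad F\in\mathcal C_k,\ p\ge2 .
\end{equation}
The second is Theorem I of Tropp~(2015). For independent, centred, symmetric random $d\times d$ matrices $S_i$, with $c_d=4(1+2\lceil\log2d\rceil)$,
\begin{equation}\label{eq:tropp}
\Big(E\Big\|\sum_iS_i\Big\|_{\op}^2\Big)^{1/2}\le c_d^{1/2}\Big\|\sum_iES_i^2\Big\|_{\op}^{1/2}+c_d\big(E\max_i\|S_i\|_{\op}^2\big)^{1/2}.
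\end{equation}

For a process $G$ put $[G]_p=(\int_0^1\|G_t\|_p^2\,dt)^{1/2}$. H\"older's inequality gives $[GG']_p\le[G]_{2p}\sup_t\|G'_t\|_{2p}$. For a random variable $F$ put $\|F\|_{p,*}=\sup_t\|F_t\|_p+[\dot F]_p$.

\begin{lem}\label{L:norms}
Fix $p\ge2$. Let $f,g\in\mathcal F$, $h=f-g$ and $\rho=\|h\|+n^{-2}$.\\
(a) For $F\in\mathcal C_{2K}$, we have $\|F\|_p\lesssim\|F\|_1$ and $\|F\|_{p,*}\lesssim\|F\|$.\\
(b) We have $\|f\|_{p,*}+\sup_t\|1/f_t\|_p=O(1)$, $\|f-\bar f\|_{p,*}=O(n^{-2})$ and $\|h\|_{p,*}\lesssim\rho$.\\
(c) We have $\|\sqrt f-\sqrt g\|_p\lesssim\rho\lesssim\|\sqrt f-\sqrt g\|+n^{-2}$ and
\begin{equation}\label{eq:root}
\big\|2\sqrt f-2\sqrt g-h/\sqrt g\big\|\lesssim\rho^2 .
\end{equation}
\end{lem}

\begin{proof}
If $F$ is in the $k$th chaos, then so is $F_t$, while $\dot F_t$ is in the $(k-1)$th chaos for almost every $t$. Hence \eqref{eq:hyper} and It\^o's isometry give, for every $F$,
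\begin{equation}\label{eq:star}
\|F\|_{p,*}\le2\sum_k(p-1)^{k/2}\|J_kF\| .
\end{equation}
Part (a) follows from \eqref{eq:hyper}, \eqref{eq:star} and $\|F\|\le\|F\|_1^{1/3}\|F\|_4^{2/3}$.

For (b), insert $\|J_kf\|\le R^k/\sqrt{k!}$ in \eqref{eq:star}, use $K!=n^{5+o(1)}$, and apply (a) to $\bar h$. By Jensen's inequality, $\|1/f_t\|_p\le\|1/f\|_p\le\sup_{|x|\le R}\|1/e_x\|_p<\infty$.

For (c), the first bound follows from $|\sqrt f-\sqrt g|\le|h|/\sqrt g$ and (b). The second follows from $\|\bar h\|\lesssim\|\bar h\|_1$ and $\|h\|_1\le2\|\sqrt f-\sqrt g\|$. The function in \eqref{eq:root} equals $-(\sqrt f-\sqrt g)^2/\sqrt g$.
\end{proof}

Finer comparisons of the type in (c) are the subject of Jung and Gao~(2026) and Lee and Ma~(2026). The next lemma is a form of a known perturbation bound for Cholesky factors; see Edelman and Mascarenhas~(1995).

\begin{lem}\label{L:qr}
Let $A$ be an $n\times d$ matrix with $d\le n$, and let $Q$ result from applying the Gram--Schmidt procedure to its columns. Then
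\[
\|A-Q\|_{\op}\le5(1+\lceil\log_2d\rceil)\,\|A^TA-I\|_{\op}.
\]
\end{lem}

\begin{proof}
We have $A=QU$, where $U$ is upper triangular with nonnegative diagonal. Thus $\|A-Q\|_{\op}=\|U-I\|_{\op}$ and $A^TA=U^TU$. Put $\delta=\|U^TU-I\|_{\op}$. If $\delta>1/2$, then $\|U-I\|_{\op}\le1+\sqrt{1+\delta}\le5\delta$.

Otherwise, $V=U-U^{-T}=U^{-T}(U^TU-I)$ has norm at most $\sqrt2\delta$, and $|U_{ii}-1|\le|U_{ii}-1/U_{ii}|=|V_{ii}|$. The strictly upper triangular parts of $U$ and $V$ coincide. By dyadic splitting, that part is a sum of $\lceil\log_2d\rceil$ matrices, each made of submatrices of $V$ with disjoint rows and disjoint columns. Each of these matrices has norm at most $\|V\|_{\op}$.
\end{proof}

\subsection{Proof of Theorem~\ref{T:local}}

Since $B$ is a Wiener process under $\mathbb P_g$, \eqref{eq:output} gives $\mathsf M\mathbb P_g=\mathbb Q_g$. Now fix $f$, put $\rho=\|h\|+n^{-2}$, and write $\mathcal R=\mathcal R(f,g)$.

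\medskip\noindent{\it Step 1: approximating the drift.} Put
\[
b_t=\frac{\dot f_t}{f_t}-\frac{\dot g_t}{g_t}=\frac{\dot h_tg_t-h_t\dot g_t}{f_tg_t},\qquad b^\circ_t=\frac{f_t}{g_t}\,b_t .
\]
By It\^o's formula,
\begin{equation}\label{eq:ratio}
f/g=\exp\Big(\int_0^1b\,d\tilde w-\frac12\int_0^1b^2dt\Big)=1+\int_0^1b^\circ\,d\tilde w .
\end{equation}
Lemma~\ref{L:norms} and H\"older's inequality give $[b]_p\lesssim\rho$. Since $b^\circ_t-b_t=b_th_t/g_t$, they also give $[b^\circ-b]_p\lesssim\rho^2$. In the same way, $[b^\circ-T\bar h]_p=O(n^{-2})$, and $[TF]_p\lesssim\|F\|$ for $F\in\mathcal C_K$.

Let $c=\sum T\bar h_i$, where the sum is over the small $E_i$'s. The other spaces satisfy $n\le N(n\wedge\dim E_i)$. Therefore
\begin{equation}\label{eq:drift}
\sqrt n\,\big([b-c]_4+[b^\circ-c]_4\big)\lesssim\mathcal R .
\end{equation}
For small $E_i$, let $\theta^{(i)}(t)\in\mathbb R^D$ be the coordinates of $(T\bar h_i)_t$ in the system $\{\psi_{j,t}\}_j$. This vector is deterministic and vanishes beyond its first $d_i$ entries, and
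\begin{equation}\label{eq:theta}
\int_0^1|\theta^{(i)}(t)|^2dt\le\|g\|\,[T\bar h_i]_4^2\lesssim\|h_i\|^2 .
\end{equation}
The sum $\theta(t)=\sum_i\theta^{(i)}(t)$ is the coordinate vector of $c_t$.

\medskip\noindent{\it Step 2: the design matrix.} Let $A_{t,d}$ and $Q_{t,d}$ consist of the first $d$ columns of $A_t$ and $Q_t$. We show that, for almost every $t$ and all $d\le D$,
\begin{equation}\label{eq:design}
\big(E_f\|A_{t,d}-Q_{t,d}\|_{\op}^2\big)^{1/2}\lesssim\rho+\sqrt{d/n}.
\end{equation}
Let $\psi=\sum_{j\le d}\alpha_j\psi_{j,t}$ with $|\alpha|=1$. By construction $\psi=G/g_t^2$ for some $G\in\mathcal C_{2K}$, and $\|\psi\sqrt g\|=1$. By Lemma~\ref{L:norms}, for each fixed $p$,
\begin{equation}\label{eq:psi}
\|\psi\|_p\lesssim\|G\|_{2p}\lesssim\|G\|_1\le\|\psi\sqrt g\|\,\|g_t^2/\sqrt g\|\lesssim1 .
\end{equation}
Put $v_i=\{\psi_{j,t}(Y_i)\}_{j\le d}$ and $\Sigma=E_fv_1v_1^T$. As $\alpha^T\Sigma\alpha-1=\int\psi^2h\,d\mu$, we get $\|\Sigma-I\|_{\op}\lesssim\rho$. From \eqref{eq:psi} we also get
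\[
\big\|E_f|v_1|^2v_1v_1^T\big\|_{\op}\lesssim d,\qquad E_f\max_i|v_i|^4\le\big(nE_f|v_1|^{4p}\big)^{1/p}\lesssim n^{1/p}d^2 .
\]
Since $p$ is arbitrary, the factor $n^{1/p}$ can be dropped. Applying \eqref{eq:tropp} to $S_i=(v_iv_i^T-\Sigma)/n$, and using $d\le n$, we obtain
\[
\big(E_f\|A_{t,d}^TA_{t,d}-I\|_{\op}^2\big)^{1/2}\lesssim\rho+\sqrt{d/n}.
\]
The Gram--Schmidt procedure is triangular, so $Q_{t,d}$ is the orthonormalisation of $A_{t,d}$. Lemma~\ref{L:qr} now gives \eqref{eq:design}.

\medskip\noindent{\it Step 3: comparing likelihoods.} Define a probability measure $\mathbb P_f^*$ by
\[
\frac{d\mathbb P^*_f}{d\mathbb P_g}=\exp\Big(\sqrt n\int_0^1\theta^TdB-\frac n2\int_0^1|\theta|^2dt\Big).
\]
This is the stochastic exponential of $\int\mathbf b^{*T}d\tilde Y$, where $\mathbf b^*_t=\sqrt n\,Q_t\theta(t)$. By \eqref{eq:ratio}, $d\mathbb P_f/d\mathbb P_g$ is the stochastic exponential of $\int\mathbf b^Td\tilde Y$, where $\mathbf b_t=\{b_t(Y_i)\}_{i\le n}$. Under $\mathbb P_f$, the process $\tilde Y-\int\mathbf b\,dt$ is a Wiener process. Hence
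\[
E_f\log\frac{d\mathbb P_f}{d\mathbb P^*_f}=\frac12E_f\int_0^1|\mathbf b_t-\mathbf b_t^*|^2dt
\]
provided that the right side is finite. Now
\[
\mathbf b_t-\mathbf b_t^*=\{(b_t-c_t)(Y_l)\}_{l\le n}+\sqrt n\sum_i(A_t-Q_t)\theta^{(i)}(t).
\]
By \eqref{eq:drift}, \eqref{eq:theta} and \eqref{eq:design}, its norm in $L_2(dt\times\mathbb P_f)$ is
\[
\lesssim\sqrt n\,[b-c]_4+\sum_{i:\,E_i\text{ small}}\big(\sqrt n\,\rho+\sqrt{d_i}\big)\|h_i\|\lesssim\mathcal R,
\]
where we used $\|h_i\|\le\rho$ and $N\lesssim1$. Pinsker's inequality gives $\|\mathbb P_f-\mathbb P_f^*\|_{\TV}\lesssim\mathcal R$.

\medskip\noindent{\it Step 4: the two kernels.} Under $\mathbb P_f^*$, $B$ is a Wiener process with drift $\sqrt n\,\theta$. Therefore $\mathbb Q_f^*=\mathsf M\mathbb P_f^*$ is the law of the white noise with mean $2\sqrt{ng}+\sqrt n\,\mathcal I\theta$. By \eqref{eq:ratio},
\[
\|\mathcal I\theta-h/\sqrt g\|^2=\int_0^1\!\!\int(c_t-b^\circ_t)^2g\,d\mu\,dt\le\|g\|\,[c-b^\circ]_4^2 .
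\]
Together with \eqref{eq:root} and \eqref{eq:drift}, this yields $\|\mathbb Q_f-\mathbb Q_f^*\|_{\TV}\lesssim\mathcal R$.

Let $\mathsf M'$ recover $B$ from $Z$ through $\int\vartheta^TdB=Z(\mathcal I\vartheta)$, and then draw $Y_1,\ldots,Y_n$ from their conditional law given $B$ under $\mathbb P_g$. This kernel does not depend on $f$. As $d\mathbb P_f^*/d\mathbb P_g$ is a function of $B$, we have $\mathsf M'\mathbb Q_f^*=\mathbb P_f^*$. The triangle inequality completes the proof. \hfill$\square$

\subsection{Proof of Proposition~\ref{P:global}}

We first construct, in each experiment, statistics $\hat t_F$ such that
\begin{equation}\label{eq:tF}
\max_{F\in\mathcal T}|\hat t_F-\langle F,f\rangle|\lesssim n^{-1/2}
\end{equation}
with probability $1-O(1/n)$, uniformly over the class.

In $\mathcal E_n$ we have $E_fF^2(Y_1)\le\|F\|_4^2\|f\|\lesssim1$. Divide the sample into $\lceil8\log(n\#\mathcal T)\rceil$ groups of equal size, and let $\hat t_F$ be the median of the group averages of $F(Y_i)$. The inequalities of Chebyshev and Hoeffding, with a union bound, give \eqref{eq:tF}.

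In $\mathcal G_n$, the processes $Z_\pm=(Z\pm\xi')/\sqrt2$ are independent white noises with mean $\sqrt{2nf}$. Let $\tilde g$ maximise the likelihood of $Z_+$ over $\mathcal N$, and let $g_0\in\mathcal N$ be nearest to $f$. With probability $1-O(1/n)$, the noise in $Z_+(\sqrt g-\sqrt{g_0})$ is at most $\{2\log(n\#\mathcal N)\}^{1/2}\|\sqrt g-\sqrt{g_0}\|$ for all $g\in\mathcal N$. Comparing the likelihoods at $\tilde g$ and $g_0$, and using Lemma~\ref{L:norms}(c), we then get
\[
\|\sqrt{\tilde g}-\sqrt f\|^2\le C\big\{\|\sqrt{g_0}-\sqrt f\|^2+n^{-1}\log(n\#\mathcal N)\big\}\lesssim n^{-1/2}.
\]
Put $\hat t_F=(2/n)^{1/2}Z_-(F\sqrt{\tilde g})-\langle F,\tilde g\rangle$. Given $Z_+$, it is normal with variance $\lesssim1/n$ and bias $-\langle F,(\sqrt f-\sqrt{\tilde g})^2\rangle$. By Lemma~\ref{L:norms}(c), the bias is at most $\|\sqrt f-\sqrt{\tilde g}\|_4^2\lesssim n^{-1/2}$ in absolute value. A union bound gives \eqref{eq:tF}.

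Take a countable subset of $\mathcal P$ whose densities are dense in those of $\mathcal P$. In it, let $\hat P$ minimise $\max_F|\hat t_F-\langle F,f_{P'}\rangle|$ up to $1/n$. Then $(P,\hat P)$ satisfies \eqref{eq:close} with probability $1-O(1/n)$, for a suitable $\varepsilon_n\lesssim n^{-1/2}$.

We finish by sample splitting, as in Nussbaum~(1996). Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. The bounds above, and Theorem~\ref{T:local}, hold with the same $K$ at these sample sizes. Consider the chain
\[
\mathcal E_{n_1}\otimes\mathcal E_{n_2},\qquad\mathcal E_{n_1}\otimes\mathcal G_{n_2},\qquad\mathcal G_{n_1}\otimes\mathcal G_{n_2}.
\]
Neighbouring experiments share a factor. Compute $\hat P$ from that factor, and apply $\mathsf M$ or $\mathsf M'$ with centre $f_{\hat P}$ to the other factor. By independence, each step costs $\lesssim1/n+\sup\mathcal R$ in total variation. The first experiment is $\mathcal E_n$, and the last is equivalent to $\mathcal G_n$ by sufficiency. \hfill$\square$

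\subsection{Proof of Theorems~\ref{T:ball}(a) and \ref{T:main}(a)}

We may take $m=\lfloor L^{1+a}\rfloor$. Let $\Sym^k$ be the space of symmetric tensors of order $k$ over $\mathbb R^m$, and let $D_k$ be its dimension. For $k\le K$ we have $D_k\le(2m)^k/k!$ and $L^k/k!\le(eL/K)^K\lesssim1$. Thus
\begin{equation}\label{eq:Dk}
D_k\lesssim k!^a,\qquad k\le K .
\end{equation}

\medskip\noindent{\it Step 1: accuracy of the pilot.} The net required in Proposition~\ref{P:global} comes from Maurey's sampling argument. The average of $e_x$ over $\lceil\sqrt n\rceil$ independent draws from $P$ has expected squared distance at most $e^{R^2}/\sqrt n$ from $f_P$. Since $x\mapsto e_x$ is Lipschitz on the ball, the draws can be rounded to a $1/n$-net of the ball with at most $(Cn)^m$ points. This gives $\log\#\mathcal N\lesssim\sqrt n$.

For each $k\le K$, let $\mathcal T$ contain an orthonormal basis of $I_k(\Sym^k)$, and also the functions $I_k(y^{\otimes k})$ for $y$ in a $1/n$-net of the unit sphere of $\mathbb R^m$ with at most $(3n)^m$ points. Then $\log\#\mathcal T\lesssim1$.

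Let $P,P'\in\mathcal B_m$ satisfy \eqref{eq:close}, and put $h=f_P-f_{P'}$. The bases give $\|J_kh\|^2\lesssim D_k/n$. The nets give $|\langle I_k(x^{\otimes k}),h\rangle|\lesssim n^{-1/2}$ for all $|x|\le R$. By \eqref{eq:chaos},
\[
\|J_kh\|^2=\frac1{\sqrt{k!}}\int\langle I_k(x^{\otimes k}),h\rangle\,d(P-P')(x).
\]
Consequently
\begin{equation}\label{eq:Jk}
\|J_kh\|^2\lesssim\min\big\{k!^a/n,\ (n\,k!)^{-1/2}\big\},\qquad k\le K .
\end{equation}
The two bounds meet at $k!=n^{1/(2a+1)}$, so that
\begin{equation}\label{eq:pilot}
\sqrt n\,\|h\|^2\lesssim n^{-1/(4a+2)} .
\end{equation}
So far we have not used the condition $a<\sqrt2$.

\medskip\noindent{\it Step 2: the subspaces.} Let $j=\lfloor L/\{(2+2a)\log L\}\rfloor$, so that $j!=n^{1/(2+2a)+o(1)}$. Write $z=x^{\otimes j}$, and regard $M_{2j}(P)$ as the positive operator $\Gamma_P=E_P\,z\otimes z$ on $\Sym^j$. Its trace is at most $R^{2j}\lesssim1$. By \eqref{eq:Jk} and \eqref{eq:Dk},
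\begin{equation}\label{eq:Gamma}
|\Gamma_P-\Gamma_{P'}|^2=(2j)!\,\|J_{2j}h\|^2\lesssim j!/\sqrt n\lesssim j!^{-a}\lesssim1/D_j .
\end{equation}

Order the eigenvectors of $\Gamma_{P'}$ by decreasing eigenvalue. For $1\le2^l\le D_j$, let $V_l$ be spanned by those with indices in $[2^l,2^{l+1})$, and let $\pi_l$ be the projection on $V_l$. The eigenvalues on $V_l$ are $\lesssim2^{-l}$, and there are at most $2^l$ of them. With \eqref{eq:Gamma}, this gives
\begin{equation}\label{eq:block}
|\pi_l\Gamma_{P'}\pi_l|^2+|\pi_l\Gamma_P\pi_l|^2\lesssim2^{-l}.
\end{equation}

We use the following subspaces: $I_k(\Sym^k)$ for $k<2j$; the orthogonal complement of $\mathcal C_K$; and
\[
E_{k,l,l'}=I_k\big(V_l\otimes V_{l'}\otimes\Sym^{k-2j}\big),\qquad2j\le k\le K .
\]
They depend only on $P'$, and there are $O(L^3)$ of them. The corresponding components of $h$ are $J_kh$, $h-\bar h$ and
\[
h_{k,l,l'}=I_k\big[(\pi_l\otimes\pi_{l'}\otimes I)\{M_k(P)-M_k(P')\}\big]/\sqrt{k!}.
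\]
They sum to $h$, and each has norm at most $\|h\|$.

\medskip\noindent{\it Step 3: bounding $\mathcal R$.} Let $(\tilde x,\tilde z)$ be an independent copy of $(x,z)$ under $P$. By the Cauchy--Schwarz inequality and \eqref{eq:block},
\begin{align*}
\big|(\pi_l\otimes\pi_{l'}\otimes I)M_k(P)\big|^2&=E\big\{\langle\pi_lz,\tilde z\rangle\langle\pi_{l'}z,\tilde z\rangle\langle x,\tilde x\rangle^{k-2j}\big\}\\
&\le R^{2(k-2j)}\,|\pi_l\Gamma_P\pi_l|\,|\pi_{l'}\Gamma_P\pi_{l'}|\lesssim2^{-(l+l')/2}.
\end{align*}
The same holds for $P'$, so that $\|h_{k,l,l'}\|^2\lesssim2^{-(l+l')/2}/k!$.

Next, $\dim E_{k,l,l'}\lesssim2^{l+l'}(k-2j)!^a$, and $n\wedge d\le n^{1-1/a}d^{1/a}$ because $a\ge1$. Since $a<2$, $2^{l+l'}\lesssim j!^{2a}$ and $k!\ge(k-2j)!\,j!^2$, we obtain
\begin{align*}
(n\wedge\dim E_{k,l,l'})\,\|h_{k,l,l'}\|^2&\lesssim n^{1-1/a}\,2^{(l+l')(1/a-1/2)}\,\frac{(k-2j)!}{k!}\\
&\lesssim n^{1-1/a}\,j!^{-a}\lesssim n^{-(2-a^2)/\{2a(1+a)\}} .
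\end{align*}
For $k<2j$, \eqref{eq:Jk} gives
\[
D_k\|J_kh\|^2\lesssim(2j)!^{a-1/2}n^{-1/2}\lesssim n^{-(2-a)/(2+2a)},
\]
which is no larger since $a\ge1$. Also $n\|h-\bar h\|^2=O(n^{-3})$. Finally,
\[
\frac{2-a^2}{4a(1+a)}\le\frac18<\frac1{4a+2},
\]
so the term \eqref{eq:pilot} is negligible. Proposition~\ref{P:global} gives Theorem~\ref{T:ball}(a).

\medskip\noindent{\it Step 4: the class $\mathcal P_\gamma$.} Let $m=\lceil(8L/C_2)^{1/\gamma}\rceil$. Let $\pi$ be the projection on the span of $\varphi_1,\ldots,\varphi_m$, and let $P^{[m]}\in\mathcal B_m$ be the law of $\pi x$. We have $\langle e_x,e_{\tilde x}\rangle=e^{\langle x,\tilde x\rangle}$. Hence, as in Lemma 3.1 of Delaigle and Meister~(2019),
\[
\|f_P-f_{P^{[m]}}\|^2=E\big(e^{\langle x,\tilde x\rangle}-e^{\langle\pi x,\pi\tilde x\rangle}\big)\le e^{R^2}\Big\{\sum_{i,i'>m}(E\,x_ix_{i'})^2\Big\}^{1/2}=O(n^{-4}).
\]
The squared Hellinger distance between the two densities is thus $O(n^{-2})$. Replacing $P$ by $P^{[m]}$ changes the law of the data in either experiment by $O(n^{-1/2})$ in total variation, and so $\Delta_n(\mathcal P_\gamma)\le\Delta_n(\mathcal B_m)+O(n^{-1/2})$. If $\gamma>\sqrt2-1$, then $1/\gamma<1+\sqrt2$, and $m\le L^{1+a}$ for some $a\in[1,\sqrt2)$ and all large $n$. This proves Theorem~\ref{T:main}(a). \hfill$\square$

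\subsection{Proof of Theorems~\ref{T:ball}(b) and \ref{T:main}(b)}

We construct a prior and a decision problem in which some rule in $\mathcal E_n$ succeeds with probability tending to one, while the success probability in $\mathcal G_n$ tends to zero uniformly over all rules. This implies $\delta(\mathcal G_n,\mathcal E_n)\to1$.

\medskip\noindent{\it Step 1: the prior.} For Theorem~\ref{T:ball}(b) we may assume that $\sqrt2<a<2$. For Theorem~\ref{T:main}(b) we choose such an $a$ with $(1+a)\gamma<1$. Put $\lambda=1/(2+2a)$, so that $a\lambda=1/2-\lambda$. The inequality $a>\sqrt2$ is equivalent to $1/a+a\lambda<1$. We can therefore choose $s$ and $\varrho$ with
\begin{equation}\label{eq:exponents}
s>1/a,\qquad\varrho>a\lambda,\qquad s+\varrho<1 .
\end{equation}
Note that $s>1/2>2\lambda$ and $1/4<\varrho<1/2$. Put
\[
q=\lfloor L^a\rfloor,\quad k=\Big\lfloor\frac{sL}{\log L}\Big\rfloor,\quad j=\Big\lfloor\frac{\lambda L}{\log L}\Big\rfloor,\quad r=\lfloor n^\varrho\rfloor,\quad\tau=\frac R{\sqrt k}.
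\]
Then $q^k=n^{as+o(1)}$ and $q^j=n^{a\lambda+o(1)}$.

Relabel the first $kq$ coordinates by pairs $(b,i)$ with $b\le k$ and $i\le q$. For a word $v\in\{1,\ldots,q\}^k$ and a sign $\epsilon$, let $P_{v,\epsilon}$ be the following law. The coordinates $(b,v_b)$ of $x$ equal $\pm\tau$, with signs that are uniform subject to having product $\epsilon$, and all other coordinates vanish. Perturbations by products of signs also appear in the lower bound of Delaigle and Meister~(2019).

Let $u_1,\ldots,u_r$ be uniform words and $\epsilon_1,\ldots,\epsilon_r$ uniform signs, all independent. Our random parameter is
\[
P=(1-\eta)\delta_0+\frac\eta r\sum_{l=1}^rP_{u_l,\epsilon_l}.
\]
For Theorem~\ref{T:ball}(b) take $\eta=1/2$; then $P\in\mathcal B_m$ because $kq\le L^{1+a}$. For Theorem~\ref{T:main}(b) take
\[
\eta=\min\big[1/2,\ C_1^{1/2}R^{-2}\exp\{-C_2(kq)^\gamma/2\}\big].
\]
Then $P\in\mathcal P_\gamma$, because $|M_2(P)|\le\eta R^2$ and only $kq$ coordinates are used. In both cases $\eta=n^{o(1)}$. Since $r^2/q^k\to0$, the words $u_l$ are distinct with probability tending to one.

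Put $\mathsf c(y)=e^{-\tau^2/2}\cosh\tau y$ and $\mathsf s(y)=e^{-\tau^2/2}\sinh\tau y$. Averaging over the signs gives
\begin{equation}\label{eq:f}
f=f_P=1-\eta+\frac\eta r\sum_{l=1}^r\Big\{\prod_{b=1}^k\mathsf c(\zeta_{b,u_{l,b}})+\epsilon_l\prod_{b=1}^k\mathsf s(\zeta_{b,u_{l,b}})\Big\}.
\end{equation}
At a standard normal argument, $E\mathsf c=1$, $\operatorname{var}\mathsf c=\cosh\tau^2-1$ and $E\mathsf s^2=\sinh\tau^2$. Moreover $\kappa=E|\mathsf s|$ is at most $1$ and is of exact order $\tau$. Put
\[
\omega=\sqrt{2n}\,\eta\,(\sinh\tau^2)^{k/2}/r=n^{(1-s)/2-\varrho+o(1)} .
\]
Then $\omega\to0$, while $r\omega^2=n^{1-s-\varrho+o(1)}$ grows polynomially.

\medskip\noindent{\it Step 2: the decision problem.} Let $\chi_v=\prod_b\operatorname{sign}\zeta_{b,v_b}$. Let $\mathcal A$ consist of the zero table and of all tables $t=(t_v)_v$ with $\max_v|t_v|\le L$ that have the form
\begin{equation}\label{eq:table}
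t_v=n^{-1/2}\sum_{i=1}^n\chi_v(y_i)
\end{equation}
for some curves $y_1,\ldots,y_n$. Only $nkq$ signs enter, so that $\#\mathcal A\le2^{nkq}+1$. By \eqref{eq:exponents} we can fix $c>0$ with
\[
2c<\min(1-s-\varrho,\ \varrho-a\lambda,\ as-1).
\]
The statistician chooses $t\in\mathcal A$, and succeeds if
\[
G(t)=\frac1r\sum_{l=1}^r\epsilon_lt_{u_l}>\omega n^{-c}.
\]

In $\mathcal E_n$, use \eqref{eq:table} with $y_i=Y_i$ if this table is in $\mathcal A$, and zero otherwise. Condition on a parameter with distinct words. By \eqref{eq:f}, the $kq$ signs of one observation have density
\[
1+\eta\kappa^kr^{-1}\sum_l\epsilon_l\chi_{u_l}\le2
\]
with respect to the uniform law, under which the $\chi_v$'s are orthonormal. For the table \eqref{eq:table}, $G(t)$ therefore has mean $\omega'=\sqrt n\,\eta\kappa^k/r=\omega n^{o(1)}$ and variance at most $2/r=o(\omega'^2)$. Also $|Et_v|\le\omega'\to0$ and $q^k\le n^2$, so Hoeffding's inequality shows that $t\in\mathcal A$ with probability tending to one. Hence the success probability tends to one.

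\medskip\noindent{\it Step 3: a more informative Gaussian experiment.} We give the observer in $\mathcal G_n$ some side information $\mathsf N$. For each set of $j$ positions and each pattern of letters on it, $\mathsf N$ records how many of the words $u_l$ show that pattern. Its entropy is at most $2^kq^j\log(r+1)\lesssim n^{a\lambda}$.

In \eqref{eq:f}, expand each product $\prod_b\{1+(\mathsf c-1)\}$ into its $2^k$ orthogonal terms. The terms with at most $j$ factors $\mathsf c-1$, summed over $l$, are determined by $\mathsf N$. The rest of $f$ is an average of $r$ i.i.d.\ elements of $L_2(\mu)$, each with squared norm at most
\[
2^k(\cosh\tau^2-1)^j+(\sinh\tau^2)^k\lesssim n^{-2\lambda}+n^{-s}\lesssim n^{-2\lambda}.
\]
Thus $g=E(f\mid\mathsf N)$ satisfies
\begin{equation}\label{eq:condvar}
E\|f-g\|^2\lesssim n^{-2\lambda-\varrho}\le n^{a\lambda-1}.
\end{equation}
Moreover $g\in\mathcal F$ and $g\ge1/2$.

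By \eqref{eq:root}, \eqref{eq:condvar} and $a\lambda<1/2$, replacing the mean of $Z$ by $2\sqrt{ng}+\sqrt n(f-g)/\sqrt g$ changes the joint law of the parameter and the data by $o(1)$ in total variation. The modified observation can be simulated from $\mathsf N$ and a white noise $Z^*$ with mean $\sqrt{2n}\,f$. To do so, subtract $\sqrt{2n}\,g$, multiply by $(2g)^{-1/2}\le1$, add independent Gaussian noise to restore the covariance, and add $2\sqrt{ng}$.

It therefore suffices to treat randomised rules based on $(\mathsf N,Z^*)$. The mutual information between these data and $u=(u_1,\ldots,u_r)$ is at most the entropy of $\mathsf N$ plus $nE\|f-g\|^2$. Hence
\begin{equation}\label{eq:info}
I(u;\mathsf N,Z^*)\lesssim n^{a\lambda}.
\end{equation}

\medskip\noindent{\it Step 4: every Gaussian rule fails.} The functions $\phi_v=(\sinh\tau^2)^{-k/2}\prod_b\mathsf s(\zeta_{b,v_b})$ are orthonormal, and are orthogonal to the even terms of \eqref{eq:f}. Thus
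\[
Z^*_v=Z^*(\phi_v)=\omega\sum_l\epsilon_l1\{u_l=v\}+\xi_v,
\]
with independent standard normal $\xi_v$'s. Let $t$ be the table chosen by an arbitrary rule. Put $T_v=t_v\tanh(\omega Z_v^*)$ if $\max_v|Z_v^*|\le L$, an event whose probability tends to one, and put $T_v=0$ otherwise. Then $|T_v|\le\omega L^2$. Write $G(t)=G_1+G_2+G_3$, where
\[
G_1=\frac1r\sum_l(\epsilon_lt_{u_l}-T_{u_l}),\qquad G_2=\frac1r\sum_lT_{u_l}-G_3,\qquad G_3=q^{-k}\sum_vT_v .
\]
We show that each term exceeds $\omega n^{-c}/3$ with probability $o(1)$, uniformly over rules.

Given distinct words and the data, the signs $\epsilon_l$ are independent with means $\tanh(\omega Z^*_{u_l})$. By Chebyshev's inequality, $G_1=O_P(L/\sqrt r)$. This suffices because $L/\sqrt r\lesssim\omega n^{-(1-s-\varrho)/2}$.

For $G_2$ we bound a selection effect by mutual information, as in Russo and Zou~(2016). If $u$ were independent of $(T_v)_v$, Hoeffding's inequality would bound the probability of $G_2>\omega n^{-c}/3$ by $\exp\{-rn^{-2c}/(18L^4)\}$. For any two laws and any event,
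\[
\Pi(A)\log\{1/\Pi'(A)\}\le\mathrm{KL}(\Pi,\Pi')+\log2 .
\]
By \eqref{eq:info} and data processing, the true probability is therefore $\lesssim n^{a\lambda+2c-\varrho}$, which tends to zero polynomially.

Finally, since $\tanh$ is $1$-Lipschitz,
\[
G_3\le q^{-k}\max_{t\in\mathcal A}\sum_vt_v\tanh(\omega\xi_v)+q^{-k}Lr\omega^2 .
\]
The last term is at most $\omega n^{-1/2}$ for large $n$. The variables $\tanh(\omega\xi_v)$ are independent, symmetric and bounded by $\omega|\xi_v|$, hence sub-Gaussian with variance proxy $\omega^2$. The first term is nonnegative, and its expectation is thus at most
\[
\omega L\big(2q^{-k}\log\#\mathcal A\big)^{1/2}\lesssim\omega n^{-(as-1)/2}.
\]
Markov's inequality completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{T:sob}}

\noindent{\it Upper bound.} Let $H_\alpha$ be the orthonormal products of Hermite polynomials in the $\zeta_j$'s, so that $\langle f_P,H_\alpha\rangle=E\,x^\alpha/\sqrt{\alpha!}$. Put $\nu(\alpha)=\prod_j(2j)^{\alpha_j}$. For $P\in\mathcal S_\beta$, Jensen's inequality gives
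\begin{equation}\label{eq:ellipsoid}
\sum_\alpha\nu(\alpha)^{2\beta}\langle f_P,H_\alpha\rangle^2\le E\exp\Big\{\sum_j(2j)^{2\beta}x_j^2\Big\}\le\exp(4^\beta R^2).
\end{equation}
For every $p>1$,
\[
\#\{\alpha:\nu(\alpha)\le y\}\le y^p\sum_\alpha\nu(\alpha)^{-p}=y^p\prod_j\{1-(2j)^{-p}\}^{-1}=C_py^p .
\]
Let $i_0=\lceil\log_2n\rceil$. For $0\le i<i_0$, let $E_i$ be spanned by the $H_\alpha$'s with $2^i\le\nu(\alpha)<2^{i+1}$, and let $E_{i_0}$ be the closed span of the others. Then $n\wedge\dim E_i\lesssim2^i$ for all $i$.

The $H_\alpha$'s with $\nu(\alpha)\le\sqrt n$ span a space of dimension $\lesssim\sqrt n$, which by \eqref{eq:ellipsoid} approximates the class to within $O(n^{-\beta/2})$. Covering a ball of this space gives the net required in Proposition~\ref{P:global}.

Let $\mathcal T$ consist of the $H_\alpha$'s of degree at most $K$ with $\nu(\alpha)<2^{i_0}$. Under \eqref{eq:close}, the projections $h_i$ of $h$ on the $E_i$'s satisfy $\|h_i\|^2\lesssim\min(2^i/n,2^{-2i\beta})$. For $\beta>1/2$ it follows that
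\[
\|h\|^2\lesssim n^{-2\beta/(2\beta+1)},\qquad2^i\|h_i\|^2\lesssim n^{-(2\beta-1)/(2\beta+1)} .
\]
Proposition~\ref{P:global} gives the upper bound.

\medskip\noindent{\it Lower bound.} Let $c_0>0$ be a small constant. If $\beta\ge1/2$, put $d=\lfloor c_0n^{1/(2\beta+1)}\rfloor$ and $\ell=1$. If $\beta<1/2$, put $d=\lfloor c_0\sqrt n\rfloor$ and $\ell=\lceil L\rceil$. Let $P=\delta_x$ with $x=z/\sqrt n$, where $z$ is standard normal on the first $2d\ell$ coordinates and zero elsewhere. Then $P\in\mathcal S_\beta$ outside an event of probability $e^{-cd}$, so conditioning the prior on the class has a negligible effect.

Divide $z$ into $\ell$ blocks, each of the form $(z_1,z_2)\in\mathbb R^d\times\mathbb R^d$. For each block, the statistician chooses an orthogonal matrix $O$ and a vector $y$, and succeeds on that block if
\[
|z_1-Oz_2-y|^2\le d .
\]

In $\mathcal E_n$, the statistic $U=\{n^{-1/2}\sum_i\zeta_j(Y_i)\}_{j\le2d\ell}\sim N(z,I)$ is sufficient, and the posterior of $z$ is $N(U/2,I/2)$. Given the data and the action, the blocks are independent and $z_1-Oz_2$ is normal with covariance $I$. Among balls of given radius, the centred one has the largest normal probability (Anderson, 1955). Hence each block succeeds with conditional probability at most $p_d=\Pr(\chi_d^2\le d)$.

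In $\mathcal G_n$ we have $\sqrt{e_x}=e^{-|x|^2/8}e_{x/2}$. Evaluate $Z$ at the $\zeta_j$'s, and at the products $\zeta_i\zeta_j$ with $i$ and $j$ in the two halves of a block. Apart from the factor $e^{-|x|^2/8}$ in the means, this gives $U\sim N(z,I)$ and, for each block, the matrix
\[
V=\epsilon z_1z_2^T+\Xi,\qquad\epsilon=1/(2\sqrt n),
\]
where $\Xi$ has independent standard normal entries and is independent of $(z,U)$. Dropping the factor changes the joint law in total variation by
\[
O\{(d\ell)^{3/2}/n+(d\ell)^2/n^{3/2}\}=o(d/\sqrt n),
\]
and makes the blocks i.i.d. Take the polar decomposition $V=SO$, with $S=(VV^T)^{1/2}$, and choose this $O$ and $y=(U_1-OU_2)/2$.

Let $E_0$ denote expectation when $V=\Xi$, and let $\Lambda$ be the likelihood ratio of the true joint law of a block with respect to this one. Given $z$, $\Lambda$ is the likelihood ratio of a univariate normal shift of size $\epsilon|z_1||z_2|$. Taylor's formula in $L_1$ for the normal density gives
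\begin{equation}\label{eq:taylor}
E_0|\Lambda-1-\epsilon z_1^TVz_2|\le\epsilon^2E|z_1|^2|z_2|^2=\epsilon^2d^2 .
\end{equation}

Put $\tilde z=z-U/2$ and $w_\pm=\tilde z_1\pm O\tilde z_2$. Under $E_0$, the variables $U_1,U_2,V,w_+,w_-$ are independent, and $w_\pm$ are standard normal. The event of success is $A=\{|w_-|^2\le d\}$. The terms of $z_1^TVz_2$ that involve $U$ have conditional mean zero, and
\[
\tilde z_1^TV\tilde z_2=(w_+^TSw_+-w_-^TSw_-)/4 .
\]
By rotational symmetry,
\[
E_0(1_A\,z_1^TVz_2)=\frac{E_0\tr S}{4d}\,E(d-\chi^2_d)_+=\frac{E_0\tr S}{8d}\,E|\chi_d^2-d| .
\]
Since $E_0\tr S^2=d^2$ and $E_0\tr S^4\le3d^3$, H\"older's inequality gives $E_0\tr S\ge d^{3/2}/\sqrt3$. In the same way, $E|\chi_d^2-d|\ge c\sqrt d$. With \eqref{eq:taylor}, each block succeeds with probability at least
\[
p_d+c_1\epsilon d-\epsilon^2d^2\ge p_d+c_2d/\sqrt n
\]
for constants $c_1,c_2>0$, if $c_0$ is small enough.

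For $\beta\ge1/2$ this shows that $\delta(\mathcal E_n,\mathcal G_n)\ge\{c_2-o(1)\}d/\sqrt n$, which gives the lower bound in (a) and the case $\beta=1/2$. For $\beta<1/2$, declare overall success if the proportion of successful blocks exceeds $p_d+c_0c_2/2$. Since $\ell\to\infty$, Hoeffding's inequality shows that the probability of this event tends to one for our rule in $\mathcal G_n$, and to zero uniformly over rules in $\mathcal E_n$. Hence $\delta(\mathcal E_n,\mathcal G_n)\to1$. \hfill$\square$

\section*{References}

{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\it Proc. Amer. Math. Soc.} {\bf 6}, 170--176.
\item Brown, L.D., Carter, A.V., Low, M.G. and Zhang, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. {\it Ann. Statist.} {\bf 32}, 2074--2097.
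\item Brown, L.D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. {\it Ann. Statist.} {\bf 26}, 279--287.
\item Carter, A.V. (2002). Deficiency distance between multinomial and multivariate normal experiments. {\it Ann. Statist.} {\bf 30}, 708--730.
\item Dalalyan, A. and Rei{\ss}, M. (2006). Asymptotic statistical equivalence for scalar ergodic diffusions. {\it Probab. Theory Related Fields} {\bf 134}, 248--282.
\item Delaigle, A. and Meister, A. (2019). Nonparametric density estimation for intentionally corrupted functional data. arXiv:1912.07879.
\item Doss, N., Wu, Y., Yang, P. and Zhou, H.H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. {\it Ann. Statist.} {\bf 51}, 62--95.
\item Edelman, A. and Mascarenhas, W.F. (1995). On Parlett's matrix norm inequality for the Cholesky decomposition. {\it Numer. Linear Algebra Appl.} {\bf 2}, 243--250.
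\item Efron, B. and Hinkley, D.V. (1978). Assessing the accuracy of the maximum likelihood estimator: observed versus expected Fisher information. {\it Biometrika} {\bf 65}, 457--487.
\item Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. {\it Ann. Probab.} {\bf 48}, 2494--2524.
\item Hall, R., Rinaldo, A. and Wasserman, L. (2013). Differential privacy for functions and functional data. {\it J. Mach. Learn. Res.} {\bf 14}, 703--727.
\item Janson, S. (1997). {\it Gaussian Hilbert Spaces}. Cambridge University Press.
\item Jia, Z., Polyanskiy, Y. and Wu, Y. (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. arXiv:2306.12308.
\item Jirak, M., Meister, A. and Rohde, A. (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.
\item Jung, J. and Gao, C. (2026). Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202.
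\item Le Cam, L. and Yang, G.L. (2000). {\it Asymptotics in Statistics}, 2nd ed. Springer.
\item Lee, J. and Ma, C. (2026). Dimension-free comparison inequalities between $f$-divergences for Gaussian location mixtures. arXiv:2610.25070.
\item Meister, A. (2011). Asymptotic equivalence of functional linear regression and a white noise inverse problem. {\it Ann. Statist.} {\bf 39}, 1471--1495.
\item Mirshani, A., Reimherr, M. and Slavkovi\'c, A. (2017). Formal privacy for functional data with Gaussian perturbations. arXiv:1711.06660.
\item Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. {\it Ann. Statist.} {\bf 24}, 2399--2430.
\item Ray, K. and Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. {\it Math. Stat. Learn.} {\bf 1}, 101--170.
\item Rei{\ss}, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. {\it Ann. Statist.} {\bf 36}, 1957--1982.
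\item Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. {\it Proceedings of AISTATS 2016}.
\item Tropp, J.A. (2015). The expected norm of a sum of independent random matrices: an elementary approach. arXiv:1506.04711.
\end{list}}

\end{document}
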